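\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\U{\mathcal{U}}
\def\W{\mathcal{W}}
\def\F{\mathcal{F}}
\def\T{\mathcal{T}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\one{\mathbf{1}}
\def\bJ{\mathbf{J}}
\def\bI{\mathbf{I}}
\def\diag{\operatorname{diag}}

\title{$\mathcal{QD}$-Learning Without the State: Collaborative Reinforcement Learning from Partial Observations and the Exact Price of Sparse Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies networked agents that must learn the optimal $Q$-factors of a Markov decision process whose state none of them observes. Each agent sees its own cost and a noisy fragment of the state, possibly a single bit. The dynamics, costs and sensor responses are unknown. It is shown that, for almost every controlled chain, the observations never have to be pooled. The broadcast control gives the agents a common coordinate system in which their separate statistics can be added, and a consensus + innovations scheme then converges almost surely at rate $t^{-1/2}\log t$ whenever the network-averaged sensor separates the states. For stationary finite-valued data whose local laws identify the model, the paper also determines the exact asymptotic risk of the best interactive protocol that exchanges $o(T)$ bits in $T$ slots, and approaches it with $O(\log T)$ bits. When the coordinates of the state are divided among the agents, the network has the convergence rate of a fusion center, and it has the same constant if and only if every agent sees the whole state. When the coordinates of the action are private instead, even the rate can be lost for almost every model.
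\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In the $\mathcal{QD}$-learning setup of Kar, Moura and Poor~\cite{KMP}, a remote controller drives a finite Markov chain, $N$ agents incur private costs, and the agents use a sparse random network to learn the policy that is optimal for the average cost. Every agent is assumed to observe the global state. The motivating applications rarely allow this: a sensor in a building measures one room. The authors of~\cite{KMP} leave three questions open. What can be done with partial state information? Does distributed learning lose anything in convergence rate? What changes when actuation is distributed?

Partial state information appears to defeat the purpose of the setup. The transition law describes how the fragments held by different agents move together. The evident way to learn it is to collect simultaneous readings in one place, which is the traffic that a bit-budgeted network is meant to avoid. For independent samples there is no shortcut: estimating the correlation of two remote bits to accuracy $T^{-1/2}$ takes order $T$ bits of interactive communication~\cite{HLPS}.

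We show that controlled dynamics remove this obstruction. For almost every plant, the joint model is determined by the laws of the agents' \emph{separate} observation streams, even when no single stream determines it. An agent can learn a linear representation of the plant from its own data, but only up to a change of basis. All agents, however, see the same controls. If each uses as its frame the state distributions produced by short control sequences, then all use the same frame, although none knows what it is. Their representations can then be averaged, and the spectral decomposition of the average exposes the hidden states. This gives a convergent scheme in which readings of different agents are never matched with each other (Theorem~\ref{th:conv}).

We then determine what is lost by not pooling. We define a network Fisher information from the agents' separate laws, and prove that no protocol with $o(T)$ bits can extract more, whatever the number of agents and rounds (Theorem~\ref{th:limit}). When those laws identify the model, $O(\log T)$ bits come arbitrarily close to this limit. Theorem~\ref{th:cases} applies the two results to the questions of~\cite{KMP}. With a public state nothing is lost. With a divided state the rate is kept and the constant is strictly worse. With privately randomized actions the rate itself is lost, once the joint action space is large enough.

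Work on networked reinforcement learning since~\cite{KMP} includes actor-critic methods~\cite{Zhang}, finite-time bounds for distributed $Q$-learning~\cite{LimLee}, and schemes with polylogarithmic communication~\cite{Maity}. In all of these the state is observed. Treatments of partial observation rely on factored dynamics with observed neighborhoods~\cite{Qu}, on beliefs exchanged in every slot~\cite{Kayaalp}, or on shared histories~\cite{LiuZhang}.

Our local computation comes from realization theory and spectral learning~\cite{Isidori,HKZ,Boots}, which treat a single observer. The closest precedent for combining separate streams is the stitching of neural recordings in~\cite{Stitch}, where it is observed that linear dynamics can help align recordings with little or no overlap. On the converse side, projecting the score onto marginal statistics is the idea of Amari and Han~\cite{Amari,HanAmari} for i.i.d.\ pairs at zero rate. Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} handle arbitrary interaction for binary and Gaussian pairs. We use their inequality, together with a variant of their reduction by common randomness. The main new step in our converse deals with hidden memory (Lemma~\ref{lm:cut}). To our knowledge, neither the learning result nor an exact limit for interactive protocols on hidden Markov data was known.

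Section~\ref{sec:model} gives the model, and Section~\ref{sec:alg} the scheme and the main results. Section~\ref{sec:int} collects intermediate results. Sections~\ref{sec:conv}--\ref{sec:cases} prove the three theorems, and Section~\ref{sec:concl} concludes.

\subsection{Notation}

We write $\one$ for a column of ones, $\mathbb{I}(\cdot)$ for an indicator, and $A^{+}$ for the Moore--Penrose inverse. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|f\|_2=(\E f^2)^{1/2}$. Distributions on states are row vectors. Intervals $[s,t]$ consist of integers. The letter $\kappa$ denotes a finite positive constant that may change between occurrences, and $\delta_t=t^{-1/2}\log t$. The undirected communication graph in slot $t$ has Laplacian $L_t$ and neighborhoods $\Omega_n(t)$. The second smallest eigenvalue is $\lambda_2(\cdot)$.

\section{System Model}
\label{sec:model}

The state $x_t$ lies in $\X=\{1,\dots,M\}$ and the control $u_t$ in a finite set $\U$, where $M,|\U|,N\ge2$. The \emph{plant} is the family $(P^u)_{u\in\U}$ of transition matrices. Agent $n$ incurs a cost $c^n_t$ with mean $\bar c_n(x_t,u_t)$, and $\bar c=N^{-1}\sum_n\bar c_n$ is viewed as an $M\times|\U|$ matrix. For a discount factor $\gamma\in(0,1)$, the target is the unique solution of
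\begin{equation}
Q^*_{i,u}=\bar c(i,u)+\gamma\sum_jP^u(i,j)V^*_j,\qquad V^*_j=\min_{u'}Q^*_{j,u'} .
\end{equation}
In place of $x_t$, agent $n$ receives a real reading $y^n_t$ with mean $d_n(x_t)$. We call the agent \emph{informed} if the vector $d_n\in\R^M$ is not constant, and we put $h=N^{-1}\sum_nd_n$. None of $P^u$, $\bar c_n$, $d_n$ is known to the agents.

A \emph{word} is a finite sequence $w=w_1\cdots w_j$ of controls. It has length $|w|=j$, and $P^w=P^{w_1}\cdots P^{w_j}$. The empty word is $\emptyset$, with $P^\emptyset=I_M$.

\section{$\mathcal{QD}$-Learning with a Hidden State}
\label{sec:alg}

The controller occasionally plays a random probing action and announces it. In other slots it may do anything, including using the state or the agents' current estimates.

\textbf{(M.1)}: \emph{There is a filtration $\{\F_t\}$ such that $x_t$ is $\F_t$-measurable and all other variables of slot $t$ are $\F_{t+1}$-measurable. All agents observe a signal $\xi_t\in\U\cup\{*\}$ that is independent of $\F_t$ and equals each $u\in\U$ with probability $q>0$. If $\xi_t\ne*$, then $u_t=\xi_t$. With $\mathcal{G}_t=\sigma(\F_t,\xi_t,u_t)$,
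\begin{align}
\mathbb{P}(x_{t+1}=j\mid\mathcal{G}_t)&=P^{u_t}(x_t,j),\qquad \E[c^n_t\mid\mathcal{G}_t]=\bar c_n(x_t,u_t),\\
\E[y^n_t\,\mathbb{I}(x_{t+1}=j)\mid\mathcal{G}_t]&=d_n(x_t)P^{u_t}(x_t,j),
\end{align}
and $\E[(y^n_t)^2+(c^n_t)^2\mid\mathcal{G}_t]\le\kappa$.}

\textbf{(M.2)}: \emph{The Laplacians are i.i.d., $L_t$ is independent of $\F_t$, and $\lambda_2(\E L_t)>0$.}

\textbf{(M.3)}: \emph{The entries of $h$ are distinct. The states are numbered so that $h(1)<\dots<h(M)$.}

\textbf{(M.4)}: \emph{For a known integer $m$: (i) for every distribution $\nu$, the vectors $\nu P^w$ with $|w|<m$ span $\R^M$; (ii) for every non-constant $d\in\R^M$, the vectors $\one$ and $P^wd$ with $1\le|w|\le m$ span $\R^M$.}

\begin{remark}
Assumption (M.3) is a global observability condition. It holds if the state has $N$ bits and agent $n$ reads $2^n$ times the $n$-th bit, plus noise. More generally, suppose that any two states are distinguished by the law of some agent's raw measurement. Then generic linear combinations of indicators of the distinguishing events are readings that satisfy (M.3). Assumption (M.4) involves only the plant, and Theorem~\ref{th:conv} shows that it is generic. Some such condition is needed: if the states are i.i.d.\ regardless of the controls, the separate streams of bits reveal nothing about their correlation.
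\end{remark}

The scheme uses only $M$, $\U$, $m$, $q$, $\gamma$ and a weight $\beta\in(0,1/N]$. Let $\W$ be the set of words of length at most $m$.

\textbf{Local statistics}: Put $a_s(w)=q^{-|w|}\mathbb{I}(\xi_s\cdots\xi_{s+|w|-1}=w)$. Put $\zeta^n_s(\emptyset)=1$, and $\zeta^n_s(w)=a_s(w)y^n_{s+|w|}$ for $w\neq\emptyset$. For $w,w'\in\W$ and $u\in\U$, agent $n$ forms
\begin{align}
A^n_s[w,w']&=a_s(w)\,\zeta^n_{s+|w|}(w'),\nonumber\\
B^n_s[w,w']&=a_s(w)\,y^n_{s+|w|}\,\zeta^n_{s+|w|}(w'),\label{eq:stats}\\
C^n_s[w,u]&=a_s(wu)\,c^n_{s+|w|}.\nonumber
\end{align}
For $t>2m$, let $\widehat A^n_t,\widehat B^n_t,\widehat C^n_t$ be their averages over $0\le s<t-2m$. Let $[A]_M$ be a best approximation of $A$ of rank at most $M$, and set
\begin{equation}
\label{eq:G}
H^n_t=\widehat B^n_t\,[\widehat A^n_t]_M^{+},\qquad G^n_t=(H^n_t,\widehat C^n_t).
\end{equation}
If the $M$-th singular value of $\widehat A^n_t$ is below $t^{-1/4}$, use $H^n_t=0$ instead.

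\textbf{Consensus + innovations}: With $X^n_t=G^n_t=0$ for $t\le2m$, the agents run the dynamic consensus recursion (cf.~\cite{ZhuMartinez})
\begin{equation}
\label{eq:cons}
X^n_{t+1}=X^n_t-\beta\sum_{l\in\Omega_n(t)}(X^n_t-X^l_t)+(G^n_{t+1}-G^n_t).
\end{equation}
This is the only communication, and the message dimension does not depend on $N$.

\textbf{Reconstruction}: From $X^n_t=(H,C)$, agent $n$ computes
\begin{equation}
K=[\one,H\one,\dots,H^{M-1}\one],\qquad(\alpha_0,\dots,\alpha_{M-1})^{\top}=K^+H^M\one .
\end{equation}
Let $\widehat h_1\le\dots\le\widehat h_M$ be the real parts of the roots of $z^M-\sum_j\alpha_jz^j$. Let $\widehat V$ be the Vandermonde matrix with rows $(1,\widehat h_i,\dots,\widehat h_i^{M-1})$. Set
\begin{equation}
\label{eq:rec}
\widehat R=K\widehat V^+,\qquad\widehat P^u=\widehat R_-^{+}\widehat R_u,\qquad\widehat c=\widehat R^+C .
\end{equation}
Here $\widehat R_-$ and $\widehat R_u$ consist of the rows $w$ and $wu$ of $\widehat R$, respectively, for $|w|<m$. After projecting the rows of $\widehat P^u$ onto the probability simplex, the agent updates, from an arbitrary initial value,
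\begin{equation}
\label{eq:Q}
Q^n_{i,u}(t+1)=\widehat c(i,u)+\gamma\sum_j\widehat P^u(i,j)\min_{u'}Q^n_{j,u'}(t).
\end{equation}

To compare all possible schemes, we use a stationary parametric setting.

\textbf{(M.5)}: \emph{The unknown parameter $\theta$ ranges over an open subset $\Theta$ of a Euclidean space. The record $Z_t$ of slot $t$ (state, control, readings and costs) is a stationary Markov chain on a fixed finite set, independent of $\{L_t\}$. Its transition matrix $\Gamma_\theta$ is strictly positive and smooth in $\theta$. Agent $n$ sees $O^n_t=(o^0_t,o^n_t)$, where $o^0_t,\dots,o^N_t$ are fixed functions of $Z_t$. For each value of the public part $o^0_t$, the possible values of $(o^1_t,\dots,o^N_t)$ form a product set.}

The last condition holds for sensors with full-support noise and for agents that see disjoint coordinates. The state may remain hidden even from the pooled observations.

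Let $\phi_\ell$ list, for every agent $n$, the indicators of the possible values of $O^n_{[1,\ell]}$. Let $\mu_\ell(\theta)$ be its mean, $\dot\mu_\ell$ the Jacobian of the mean, and $\Sigma_\ell$ its covariance. The \emph{network Fisher information} is
\begin{equation}
\label{eq:J}
\bJ(\theta)=\lim_{\ell\to\infty}\bJ_\ell(\theta),\qquad \bJ_\ell=\ell^{-1}\dot\mu_\ell^{\top}\Sigma_\ell^+\dot\mu_\ell .
\end{equation}
The limit exists by Lemma~\ref{lm:J}. Let $\psi:\Theta\to\R$ be locally Lipschitz, such as an entry of $Q^*$. It is differentiable almost everywhere, and we define
\begin{equation}
\label{eq:sigma}
\sigma^2(\theta)=\sup_v\{2v^{\top}\nabla\psi-v^{\top}\bJ v\}\in[0,\infty].
\end{equation}
This equals $\nabla\psi^{\top}\bJ^{-1}\nabla\psi$ when $\bJ$ is invertible. The next condition says that the separate laws identify the model.

\textbf{(M.6)}: \emph{There is $\ell_0$ such that, on each compact subset of $\Theta$, $\|\theta-\theta'\|\le\kappa\|\mu_{\ell_0}(\theta)-\mu_{\ell_0}(\theta')\|$.}

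In a \emph{protocol} with horizon $T$, agent $n$ holds $O^n_{[1,T]}$, and all agents share a random seed independent of $\theta$ and the data. They broadcast messages in any number of rounds. Each message depends on the sender's data, the seed and the earlier messages. The protocol \emph{uses $\B$ bits} if, for each seed, the transcript $\Pi$ takes at most $2^{\B}$ values. At the end, a designated agent computes an estimate $\widehat\psi$ from all it knows.

Any scheme on the network of (M.2) is such a protocol, with the link states included in the seed. If it transmits at most $\B$ bits in $T$ slots, then its transcript, including the timing of messages, takes $2^{O(\B\log(2+T/\B))}$ values. Thus a budget of $o(T)$ remains $o(T)$.

A \emph{prior} is a probability density $\varrho=\varphi^2$ with $\varphi$ smooth and compactly supported in $\Theta$. Its support may be arbitrarily small. The risk is $\mathcal{R}_T=\int\E_\theta(\widehat\psi-\psi(\theta))^2\varrho(\theta)\,d\theta$.

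\subsection{Main Results}

\begin{theorem}
\label{th:conv}
Under (M.1)--(M.4), for every agent $n$,
\begin{equation}
\|Q^n(t)-Q^*\|_\infty=o(t^{-1/2}\log t)\quad\text{a.s.},
\end{equation}
and its estimates of $(P^u)$ and $\bar c$ converge at the same rate. Moreover, (M.4) holds on an open set of plants of full Lebesgue measure with $m=2\lceil\log_{|\U|}M\rceil+2$, for which $|\W|\le2|\U|^4M^2$.
\end{theorem}

The exceptional set of plants does not depend on the sensors, the costs or the number of agents.

\begin{theorem}
\label{th:limit}
Assume (M.5), and fix a prior $\varrho$ and a target $\psi$.

(a) Every sequence of protocols using $o(T)$ bits satisfies
\begin{equation}
\liminf_{T\to\infty}T\mathcal{R}_T\ge\int\sigma^2\varrho\,d\theta .
\end{equation}

(b) Under (M.2) and (M.6) the integral is finite. For every $\varepsilon>0$ there is then a scheme that transmits $O(\log T)$ bits over the network within the $T$ slots and achieves, at every agent,
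\begin{equation}
\limsup_{T\to\infty}T\mathcal{R}_T\le\int\sigma^2\varrho\,d\theta+\varepsilon .
\end{equation}
\end{theorem}

For the last theorem, the controls are i.i.d.\ uniform. Given the state and control $(i,u)$, the costs are independent of one another, of the past and of the next state. The cost of agent $n$ has a strictly positive law $g_n(\cdot|i,u)$ on a fixed finite set of at least two reals. The parameter $\theta$ consists of all these laws and of a strictly positive plant satisfying (M.4), with $m$ as in Theorem~\ref{th:conv}. We consider two information patterns, both satisfying (M.5), in which each agent also sees its own cost.
\begin{itemize}
\item \emph{Divided state}: $\X=\X_0\times\dots\times\X_N$. Agent $n$ sees the control and the coordinates $x^0_t,x^n_t$.
\item \emph{Divided action}: $\U=\U_1\times\dots\times\U_N$. Agent $n$ sees the state and the coordinate $u^n_t$.
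\end{itemize}
A fusion center sees $Z_t$ in both cases. Its optimal constant is $\sigma_c^2=\nabla\psi^{\top}\bI^{-1}\nabla\psi$, where $\bI$ is the Fisher information per transition of $\{Z_t\}$.

\begin{theorem}
\label{th:cases}
(a) With a divided state, (M.6) holds. Hence $O(\log T)$ bits give risk $O(1/T)$ for every entry of $Q^*$.

(b) With a divided state, if $\X_1,\dots,\X_N$ are singletons, then $\sigma^2=\sigma_c^2$. Otherwise, at every $\theta$ where $Q^*$ is differentiable, some entry of $Q^*$ has $\sigma^2>\sigma_c^2$.

(c) With a divided action and $|\U_2\times\dots\times\U_N|>M$, at every such $\theta$ some entry has $\sigma^2=\infty$. Hence, for every prior, there is an entry for which $T\mathcal{R}_T\to\infty$ under all protocols using $o(T)$ bits.
\end{theorem}

\section{Intermediate Approximation Results}
\label{sec:int}

\begin{proposition}
\label{prop:generic}
Let $k=\lceil\log_{|\U|}M\rceil$ and $m=2k+2$. The plants satisfying (M.4) form an open set of full measure.
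\end{proposition}
\begin{IEEEproof}
Both conditions ask for full rank over a compact set: the distributions $\nu$, and the unit vectors $d$ modulo constants. They are therefore open.

Each $P^u$ acts on $\R^M/\R\one$. Klep and \v{S}penko~\cite{KS} prove that, if $g\ge2$ and $g^{2k}\ge j^2$, there are $g$ real $j\times j$ matrices whose products of length $2k$ span all $j\times j$ matrices. Every linear map of the quotient is induced by a matrix with unit row sums. Hence, outside the zero set of a nonzero polynomial, the $P^w$ with $|w|=2k$ span all linear maps of the quotient. This gives (ii).

Almost every plant also has no distribution that is stationary for all $P^u$. Given $\nu$, choose $u$ with $z=\nu P^u-\nu\ne0$. The zero-sum row vectors form the dual of the quotient, so they are spanned by the vectors $zP^w=\nu P^{uw}-\nu P^w$ with $|w|=2k$. Adding $\nu$ itself gives (i).
\end{IEEEproof}

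The remaining results prepare Theorem~\ref{th:limit}. Assume (M.5), and let $\pi$ be the stationary law of $Z_t$.

\begin{lemma}
\label{lm:mix}
There are numbers $\varepsilon_g\downarrow0$, $g\ge0$, uniform on compact subsets of $\Theta$, with the following property. If $f$ is a mean-zero function of $\ell$ consecutive records and $f_j$ is its shift by $j(\ell+g)$, then $\|\sum_{j=1}^bf_j\|_2^2\le(1+\varepsilon_g)\,b\,\|f\|_2^2$.
\end{lemma}
\begin{IEEEproof}
Positivity gives $|\Gamma^i(z,z')/\pi(z')-1|\le\kappa\rho^i$ for some $\rho<1$. By the Markov property, $|\E f_jf_{j+i}|\le\kappa\rho^{i(g+1)}\|f\|_2^2$ for $i\ge1$. Sum over $i$.
\end{IEEEproof}

Fix $\theta$ and a direction $v$, and let $\iota=v^{\top}\bI v$. For an interval $\T$, let $S_\T=\partial_v\log\mathbb{P}_\theta(Z_\T)$ be the score. Let $\A_\T$ be the space of \emph{additive} functions $\sum_nf_n(O^n_\T)$. Write
\begin{equation}
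S_\T=F_\T+r_\T,\qquad F_\T\in\A_\T,\quad r_\T\perp\A_\T,
\end{equation}
and $\chi(|\T|)=\|F_\T\|_2^2$. Since $\partial_v\E f=\E[fS_\T]$ for any function $f$ of $Z_\T$,
\begin{equation}
\label{eq:var}
\chi(\ell)=\ell\,v^{\top}\bJ_\ell v=\max_{f\in\A_{[1,\ell]}}\{2\partial_v\E f-\operatorname{Var}f\}.
\end{equation}
If $\T\subset\T'$, then $\E[S_{\T'}|Z_\T]=S_\T$, so $F_\T$ is the projection of $F_{\T'}$ on $\A_\T$. The score is a sum of martingale differences, and consequently
\begin{equation}
\label{eq:nested}
\|S_{\T'}-S_\T\|_2^2=(|\T'|-|\T|)\iota,\qquad\|F_{\T'}-F_\T\|_2^2=\chi(|\T'|)-\chi(|\T|).
\end{equation}

\begin{lemma}
\label{lm:J}
The limit (\ref{eq:J}) exists, and $\bJ\preceq\bI$. For $\ell'\ge\ell$ we have $\bJ_{\ell'}\succeq\bJ_\ell/(2+2\varepsilon_0)$.
\end{lemma}
\begin{IEEEproof}
Insert in (\ref{eq:var}) a sum of shifts of $F_{[1,\ell]}/(1+\varepsilon_g)$ separated by gaps of length $g$. Lemma~\ref{lm:mix} gives
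\begin{equation}
\chi(\ell')\ge\lfloor\ell'/(\ell+g)\rfloor\,\chi(\ell)/(1+\varepsilon_g).
\end{equation}
The case $g=0$ gives the last claim. In general, $\liminf\chi(\ell)/\ell\ge(1+\varepsilon_g)^{-1}\limsup\chi(\ell)/\ell$. Also $\chi(\ell)\le\ell\iota+\kappa$. Let $g\to\infty$, and polarize in $v$.
\end{IEEEproof}

\begin{lemma}[\cite{HLPS}]
\label{lm:HLPS}
Two parties hold independent uniform vectors $U,U'\in\{\pm1\}^b$ and run a deterministic protocol using $\B$ bits. Then $\|\E[U^{\top}U'\mid\Pi]\|_2^2\le2\B$.
\end{lemma}

Indeed, let $\mathbb{P}^\rho$ make the pairs $(U_j,U'_j)$ i.i.d.\ with uniform marginals and correlation $\rho$. Inequality (10) of~\cite{HLPS} implies the relative entropy bound $D(\mathbb{P}^\rho_\Pi\|\mathbb{P}^0_\Pi)\le\rho^2\B\ln2$, in nats. The score at $\rho=0$ is $U^{\top}U'$, so the left side is $\frac12\rho^2\|\E[U^{\top}U'|\Pi]\|_2^2+O(\rho^3)$.

\begin{lemma}
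\label{lm:blocks}
Let $Y_j=(Y^1_j,\dots,Y^N_j)$, $j\le b$, be independent, with laws $p_j$ that are strictly positive on finite product sets. Agent $n$ holds $(Y^n_j)_j$. Suppose that $\E[r_j(Y_j)|Y^n_j]=0$ for all $j,n$, and that the pairs $(p_j,r_j)$ come from a fixed finite list. Then every deterministic protocol using $\B$ bits satisfies
\begin{equation}
\Big\|\E\Big[\sum_jr_j(Y_j)\Bigm|\Pi\Big]\Big\|_2\le\kappa\sqrt{\B},
\end{equation}
where $\kappa$ depends only on the list.
\end{lemma}
\begin{IEEEproof}
Choose an agent $n$, two values of its coordinate, and two values of the tuple of remaining coordinates. A \emph{square} is the signed measure $\Delta$ with weights $+1,-1,-1,+1$ on the four resulting points. If a function is annihilated by all squares, its increments in each coordinate do not depend on the other coordinates, so it is additive. By duality, the squares span the signed measures whose $N$ marginals all vanish. Each $r_jp_j$ is such a measure. By the triangle inequality, it suffices to bound $\E[\sum_{j\in\mathcal{J}}\Delta(Y_j)/p(Y_j)|\Pi]$ for one square $\Delta$ and a set $\mathcal{J}$ of indices with a common law $p$.

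Let $\eta=\frac12\min p$. Generate $Y_j$, $j\in\mathcal{J}$, as a mixture. With probability $4\eta$, mark $j$ and draw $Y_j$ uniformly from the square. Otherwise draw it from the remaining part of $p$. A marked $Y_j$ amounts to two independent uniform signs: $U_j$, held by agent $n$, and $U'_j$, held by the coalition of the others. Moreover,
\begin{equation}
\E[\mathbb{I}(j\text{ marked})\,U_jU_j'\mid Y_1,\dots,Y_b]=\eta\,\Delta(Y_j)/p(Y_j).
\end{equation}
The quantity to be bounded is thus $\eta^{-1}\E[\sum_{j\text{ marked}}U_jU'_j|\Pi]$. Its norm can only increase if we also condition on the marks and on all unmarked $Y_j$. Under this conditioning, Lemma~\ref{lm:HLPS} applies to agent $n$ and the coalition.
\end{IEEEproof}

Blocks of a Markov chain become independent once their boundary records are revealed. But the residual $r_\T$ need not be orthogonal to an agent's data after that revelation. The next lemma restores exact orthogonality at a small cost. It detaches a block from its surroundings by a change of measure, and averages over the positions of the cuts.

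\begin{lemma}
\label{lm:cut}
Let $k\ge1$, $\ell>2k+1$ and $\T_0=[k+1,\ell-k-1]$. There is a function $\widetilde r$ of $Z_{[0,\ell]}$ such that
\begin{equation}
\label{eq:orth}
\E[\widetilde r\mid Z_0,Z_\ell,O^n_{[1,\ell-1]}]=0\quad\text{for every }n,
\end{equation}
and such that $e=S_{[0,\ell]}-S_{\{0\}}-F_{\T_0}-\widetilde r$ satisfies $\limsup_{\ell\to\infty}\|e\|_2^2/\ell\le\kappa/k$, with $\kappa$ independent of $k$.
\end{lemma}
\begin{IEEEproof}
Let $\omega_t=\pi(Z_t)/\Gamma(Z_{t-1},Z_t)$, which lies between two positive constants. Define
\begin{equation}
\widetilde r=\frac1{k^2}\sum_{s=1}^k\ \sum_{t=\ell-k}^{\ell-1}\omega_s\,r_{[s,t]}\,\omega_{t+1}.
\end{equation}
Under the measure $\omega_s\omega_{t+1}\,d\mathbb{P}$, the pieces $Z_{[0,s-1]}$, $Z_{[s,t]}$ and $Z_{[t+1,\ell]}$ are independent, each with its stationary law. When the outer pieces are fixed, any function of $(Z_0,Z_\ell,O^n_{[1,\ell-1]})$ belongs to $\A_{[s,t]}$, and so is orthogonal to $r_{[s,t]}$. This proves (\ref{eq:orth}) term by term.

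For fixed $k$, (\ref{eq:nested}) and the convergence of $\chi(\ell)/\ell$ give
\begin{equation}
\|r_{[s,t]}-r_{\T_0}\|_2\le\sqrt{2k\iota}+\sqrt{\chi(\ell-1)-\chi(\ell-2k-1)}=o(\sqrt\ell).
\end{equation}
Hence $\|\widetilde r-\bar\omega\bar\omega'r_{\T_0}\|_2=o(\sqrt\ell)$, where $\bar\omega$ and $\bar\omega'$ are the averages of the left and right weights.

Since $\E[\omega_t|Z_{t-1}]=1$, the variables $\omega_t-1$ are bounded martingale differences. So $\bar\omega$ and $\bar\omega'$ have mean one and variance at most $\kappa/k$. The variables $\bar\omega$, $r_{\T_0}$ and $\bar\omega'$ depend on $Z_{[0,k]}$, $Z_{\T_0}$ and $Z_{[\ell-k,\ell]}$, respectively. The joint law of these three pieces is at most a constant times the product of their laws. Therefore
\begin{equation}
\|(\bar\omega\bar\omega'-1)r_{\T_0}\|_2^2\le(\kappa/k)\|r_{\T_0}\|_2^2\le\kappa\ell/k .
\end{equation}
Finally, $e=(S_{[0,\ell]}-S_{\{0\}}-S_{\T_0})+(r_{\T_0}-\widetilde r)$, and the norm of the first term is bounded in $\ell$ by (\ref{eq:nested}).
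\end{IEEEproof}

\section{Convergence of the Hidden-State Scheme}
\label{sec:conv}

Assume (M.1)--(M.4). We identify what each agent computes, show that the agents agree, and then recover the model from the network average.

\subsection{Local Realizations}

Let $R(\nu)$ have rows $\nu P^w$, $w\in\W$. Let $\Phi_n$ have column $\one$ for the empty word and column $P^wd_n$ for every other $w\in\W$. By (M.4), $R(\nu)$ has full column rank for all $\nu$, and $\Phi_n$ has full row rank if agent $n$ is informed. Otherwise $\Phi_n$ has rank one. Let $\nu_t$ be the empirical distribution of $x_s$, $0\le s<t-2m$, and put $R_t=R(\nu_t)$. This matrix is unknown and need not converge, but it is the same for all agents.

\begin{lemma}
\label{lm:local}
Almost surely, $\widehat C^n_t=R_t\bar c_n+o(\delta_t)$. For an informed agent,
\begin{equation}
H^n_t=R_t\diag(d_n)R_t^++o(\delta_t),
\end{equation}
and for any other agent $H^n_t=0$ eventually. Moreover, $\sum_t\delta_{t+1}^{-2}\|G^n_{t+1}-G^n_t\|^2<\infty$ a.s.
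\end{lemma}
\begin{IEEEproof}
Condition on the slots one at a time, starting from the last. By (M.1), a factor $q^{-1}\mathbb{I}(\xi_t=u)$ contributes $P^u$, and the same factor multiplied by $y^n_t$ contributes $\diag(d_n)P^u$. With $R=R(\text{unit mass at }x_s)$, this gives
\begin{equation}
\label{eq:means}
\E[(A^n_s,B^n_s,C^n_s)\mid\F_s]=\big(R\Phi_n,\ R\diag(d_n)\Phi_n,\ R\bar c_n\big).
\end{equation}
The entries of (\ref{eq:stats}) have bounded second moments, because two readings in the same product belong to different slots. They are $\F_{s+2m+1}$-measurable. Along each residue class modulo $2m+1$, their deviations from (\ref{eq:means}) are thus martingale differences. After division by $\sqrt s\log s$ these have a.s.\ convergent sums. Kronecker's lemma and the linearity of $R(\cdot)$ give
\begin{equation}
(\widehat A^n_t,\widehat B^n_t,\widehat C^n_t)=\big(R_t\Phi_n,\ R_t\diag(d_n)\Phi_n,\ R_t\bar c_n\big)+o(\delta_t).
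\end{equation}

For an agent that is not informed, the $M$-th singular value of $\widehat A^n_t$ is $o(\delta_t)$, so $H^n_t=0$ eventually. For an informed agent, the matrices $R(\nu)\Phi_n$ form a compact set of matrices of rank $M$. The threshold is therefore eventually passed, and $A\mapsto[A]_M^+$ is Lipschitz near this set. The rank conditions give $(R_t\Phi_n)^+=\Phi_n^+R_t^+$ and $\Phi_n\Phi_n^+=I_M$. The agent-specific factor $\Phi_n$ cancels in (\ref{eq:G}), as claimed.

The running averages are a.s.\ bounded. By the same Lipschitz property, for large $t$ we have $\|G^n_{t+1}-G^n_t\|\le\kappa(1+\tau_t)/t$, where $\kappa$ may depend on the path and $\tau_t$ is the norm of the newest sample (\ref{eq:stats}). The series $\sum_t(1+\tau_t)^2/(t\log^2t)$ has finite mean, which proves the last claim.
\end{IEEEproof}

\subsection{Asymptotic Consensus}

\begin{lemma}
\label{lm:cons}
With $\bar G_t=N^{-1}\sum_nG^n_t$, we have $X^n_t=\bar G_t+o(\delta_t)$ a.s.
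\end{lemma}
\begin{IEEEproof}
By (\ref{eq:cons}), the average of the $X^n_t$ is $\bar G_t$. Let $D_t$ be the matrix whose $n$-th row lists the entries of $X^n_t-\bar G_t$. Then
\begin{equation}
D_{t+1}=(I_N-\beta L_t)D_t+E_t,\qquad\|E_t\|^2\le\sum_n\|G^n_{t+1}-G^n_t\|^2 .
\end{equation}
The spectrum of $I_N-\beta L_t$ lies in $[0,1]$, and $\one^{\top}D_t=0$. Hence, with $\lambda=\lambda_2(\E L_t)$,
\begin{equation}
\E[\|(I_N-\beta L_t)D_t\|^2\mid\F_t]\le(1-\beta\lambda)\|D_t\|^2 .
\end{equation}
Choose $\eta>0$ and $\rho$ with $(1+\eta)(1-\beta\lambda)<\rho<1$. Put
\begin{equation}
W_t=(1+\eta)\delta_{t+1}^{-2}\|(I_N-\beta L_t)D_t\|^2,\qquad b_t=(1+\eta^{-1})\delta_{t+1}^{-2}\|E_t\|^2 .
\end{equation}
Both are $\F_{t+1}$-measurable, and $\delta_{t+1}^{-2}\|D_{t+1}\|^2\le W_t+b_t$. Since $\delta_{t+1}/\delta_t\to1$, for large $t$,
\begin{equation}
\E[W_{t+1}\mid\F_{t+1}]\le W_t-(1-\rho)W_t+b_t .
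\end{equation}
By the Robbins--Siegmund theorem~\cite{RS}, such an inequality between nonnegative adapted variables implies $\sum_tW_t<\infty$ a.s.\ on the event $\{\sum_tb_t<\infty\}$. This event has probability one by Lemma~\ref{lm:local}. So $W_t+b_t\to0$.
\end{IEEEproof}

\subsection{Averaged Dynamics}

\textbf{Proof of Theorem~\ref{th:conv}}: Let $h'$ be $N^{-1}$ times the sum of $d_n$ over the informed agents. It differs from $h$ by a constant, so its entries are strictly increasing. By Lemmas~\ref{lm:local} and~\ref{lm:cons}, $X^n_t$ is within $o(\delta_t)$ of the compact set
\begin{equation}
\mathcal{C}=\big\{(R\diag(h')R^+,\ R\bar c):\ R=R(\nu),\ \nu\text{ a distribution}\big\}.
\end{equation}
We claim that reconstruction is exact at every $(H,C)\in\mathcal{C}$. The rows of $R$ are distributions, so $\one=R\one$ and $H^j\one=R\diag(h')^j\one$. Thus $K=RV$, where $V$ is the invertible Vandermonde matrix of $h'$, and $h'(i)^M=\sum_j\alpha_jh'(i)^j$ for all $i$. It follows that $\widehat h=h'$ and $\widehat R=R$. Since $R_u=R_-P^u$ and $R_-$ has full column rank, (\ref{eq:rec}) returns $P^u$ and $\bar c$.

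On $\mathcal{C}$, every inverted matrix has full column rank and the roots are real and simple. Reconstruction is therefore Lipschitz on a neighborhood of $\mathcal{C}$, and the estimates of $P^u$ and $\bar c$ have error $o(\delta_t)$. By (\ref{eq:Q}),
\begin{equation}
\|Q^n(t+1)-Q^*\|_\infty\le\gamma\|Q^n(t)-Q^*\|_\infty+o(\delta_t).
\end{equation}
As $\delta_{t+1}/\delta_t\to1$, the stated rate follows. The last assertion follows from Proposition~\ref{prop:generic} and $|\W|\le2|\U|^m$. \hfill$\blacksquare$

\section{The Price of Sparse Communication}
\label{sec:limit}

\subsection{The Converse}

\begin{lemma}
\label{lm:fisher}
Under (M.5), for deterministic protocols using $\B_T=o(T)$ bits, and for all $\theta$ and $v$,
\begin{equation}
\limsup_{T\to\infty}T^{-1}\|\partial_v\log\mathbb{P}_\theta(\Pi)\|_2^2\le v^{\top}\bJ(\theta)v .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $k,\ell$ as in Lemma~\ref{lm:cut}, and let $b=\lceil T/\ell\rceil$. The score of the transcript is $\E[S_{[0,b\ell]}|\Pi]$. Using the subscript $j$ for a shift by $j\ell$, the Markov property gives
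\begin{equation}
S_{[0,b\ell]}=S_{\{0\}}+\sum_{j=0}^{b-1}\big((F_{\T_0})_j+e_j+\widetilde r_j\big).
\end{equation}
All terms have mean zero. Apply Lemma~\ref{lm:mix}, treating even and odd $j$ separately for the $e_j$:
\begin{equation}
\Big\|\sum_j(F_{\T_0})_j\Big\|_2^2\le(1+\varepsilon_{2k+1})\,b\,\chi(\ell),\qquad\Big\|\sum_je_j\Big\|_2^2\le\kappa b\|e\|_2^2 .
\end{equation}

For the remaining sum, let $\mathcal{H}$ consist of all boundary records $Z_{j\ell}$ and all public observations. Given $\mathcal{H}$, the interiors of the blocks are independent. Let $Y_j$ collect the private observations in the interior of block $j$. By (M.5), its conditional law is strictly positive on a product set. Conditioning $\widetilde r_j$ on $\mathcal{H}$ and on all the $Y$'s yields a function $r_j(Y_j)$. By (\ref{eq:orth}) and the Markov property, $\E[r_j(Y_j)|\mathcal{H},Y^n_j]=0$ for every $n$.

The conditional law of $Y_j$ and the function $r_j$ depend on $\mathcal{H}$ only through the boundary records and public observations of block $j$. They therefore come from a finite list that does not depend on $T$. Lemma~\ref{lm:blocks}, applied conditionally on $\mathcal{H}$, gives
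\begin{equation}
\Big\|\E\Big[\sum_j\widetilde r_j\Bigm|\Pi\Big]\Big\|_2\le\Big\|\E\Big[\sum_jr_j(Y_j)\Bigm|\Pi,\mathcal{H}\Big]\Big\|_2\le\kappa_{k,\ell}\sqrt{\B_T}=o(\sqrt T).
\end{equation}
Combining the three bounds,
\begin{equation}
\limsup_{T\to\infty}\frac{\|\partial_v\log\mathbb{P}_\theta(\Pi)\|_2}{\sqrt T}\le\sqrt{(1+\varepsilon_{2k+1})\frac{\chi(\ell)}{\ell}}+\kappa\frac{\|e\|_2}{\sqrt\ell}.
\end{equation}
Let $\ell\to\infty$ and then $k\to\infty$.
\end{IEEEproof}

\textbf{Proof of Theorem~\ref{th:limit}(a)}: Clip $\widehat\psi$ to a bounded interval containing the values of $\psi$ on the support of $\varrho$. Round it to a multiple of $1/T$ and append it to the transcript. This adds $O(\log T)$ bits and increases $\sqrt{T\mathcal{R}_T}$ by at most $T^{-1/2}$. For each $T$, fix a seed whose risk is at most the average. We may thus assume that the protocol is deterministic and that $\widehat\psi$ is a function of $\Pi$.

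We use the van Trees argument in the form of~\cite{GL}. For a smooth vector field $v(\theta)$, let $\Xi=\partial_v\log\mathbb{P}_\theta(\Pi)+\operatorname{div}(\varrho v)/\varrho$ where $\varrho>0$. Integration by parts gives
\begin{equation}
2\int v^{\top}\nabla\psi\,\varrho=2\int\E_\theta[(\widehat\psi-\psi)\Xi]\,\varrho\le T\mathcal{R}_T+\frac1T\int\E_\theta[\Xi^2]\,\varrho .
\end{equation}
The two terms of $\Xi$ are orthogonal, and the second contributes $O(1/T)$ because $\varrho=\varphi^2$. The squared norm of the first is at most $\|S_{[1,T]}\|_2^2\le\kappa T$ on the support of $\varrho$. Lemma~\ref{lm:fisher} and the reverse Fatou lemma give
\begin{equation}
\liminf_{T\to\infty}T\mathcal{R}_T\ge\int(2v^{\top}\nabla\psi-v^{\top}\bJ v)\,\varrho .
\end{equation}
Since $\bJ$ and $\nabla\psi$ are bounded on that support, this extends by approximation to bounded measurable $v$. Take $v=(\bJ+\eta I)^{-1}\nabla\psi$. The expression in parentheses is then at least $\nabla\psi^{\top}(\bJ+\eta I)^{-1}\nabla\psi$, which increases to $\sigma^2$ as $\eta\downarrow0$. \hfill$\blacksquare$

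\subsection{Achievability}

\textbf{Proof of Theorem~\ref{th:limit}(b)}: Let $\Theta_0$ be the support of $\varrho$. By (M.6), $\dot\mu_{\ell_0}$ is injective, so $\bJ_{\ell_0}\succ0$ by (\ref{eq:var}). The kernel of $\Sigma_\ell$ does not depend on $\theta$, so $\Sigma_\ell^+$ and $\bJ_\ell$ are smooth. By Lemma~\ref{lm:J}, the inverses $\bJ_\ell^{-1}$ are bounded uniformly over $\ell\ge\ell_0$ and $\theta\in\Theta_0$. In particular, $\int\sigma^2\varrho<\infty$.

Fix $\ell\ge\ell_0$ and $g$. Divide the first $T-\lceil\sqrt T\rceil$ slots into $b\sim T/(\ell+g)$ blocks of length $\ell$, separated by gaps of length $g$. Each agent counts how often each of its possible observation blocks occurs. In the remaining slots the $N$ count vectors are flooded: each agent forwards each vector once on each link, at the first opportunity. This takes $O(\log T)$ bits. The links that are active with positive probability form a connected graph, so flooding fails to finish with probability $O(e^{-\sqrt T/\kappa})$. An agent that lacks a vector outputs zero, which has a negligible effect on the risk.

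Otherwise the agent knows the average $\widehat\mu$ of $\phi_\ell$ over the blocks. It takes one step of the optimally weighted method of moments~\cite{Hansen}. Let $\widetilde\theta$ minimize $\|\widehat\mu-\mu_\ell(\cdot)\|$ over $\Theta_0$, and set
\begin{equation}
\widehat\theta=\widetilde\theta+\Lambda(\widetilde\theta)\big(\widehat\mu-\mu_\ell(\widetilde\theta)\big),\qquad\Lambda=(\ell\bJ_\ell)^{-1}\dot\mu_\ell^{\top}\Sigma_\ell^+ .
\end{equation}
The output is $\psi(\widehat\theta)$, where $\psi$ is extended from a neighborhood of $\Theta_0$ to a bounded Lipschitz function.

Let $z=\widehat\mu-\mu_\ell(\theta)$. Geometric mixing gives $\E\|z\|^4=O(T^{-2})$ uniformly on $\Theta_0$, and (M.6) gives $\|\widetilde\theta-\theta\|\le\kappa\|z\|$. Since $\Lambda\dot\mu_\ell=I$, Taylor's formula yields
\begin{equation}
\widehat\theta-\theta=\Lambda(\theta)z+O(\|z\|^2).
\end{equation}
Also $\Lambda\Sigma_\ell\Lambda^{\top}=(\ell\bJ_\ell)^{-1}$. By Lemma~\ref{lm:mix}, wherever $\psi$ is differentiable,
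\begin{equation}
\limsup_{T\to\infty}T\,\E_\theta\big(\psi(\widehat\theta)-\psi(\theta)\big)^2\le(1+\varepsilon_g)\frac{\ell+g}{\ell}\,\nabla\psi^{\top}\bJ_\ell^{-1}\nabla\psi .
\end{equation}
The scaled risks are uniformly bounded on $\Theta_0$, so this bound may be integrated against $\varrho$. Choose $g$ large, and then $\ell$ large, using dominated convergence. \hfill$\blacksquare$

\section{Divided States and Divided Actions}
\label{sec:cases}

\textbf{Proof of Theorem~\ref{th:cases}}: (a) Number the values of $(x^0,x^n)$ by integers in $[0,M-1]$, and let $y^n_t$ be $M^n$ times this number. Then (M.1) and (M.3) hold, with a known ordering of the states and a known set of informed agents. The stationary means of (\ref{eq:stats}) are linear in $\mu_{2m+1}(\theta)$. They are given by (\ref{eq:means}), with $R$ evaluated at the stationary law of the state.

Apply (\ref{eq:G}) to these means, using $H^n=0$ for agents that are not informed. Then average and reconstruct. As in Section~\ref{sec:conv}, this returns $R$ and $(P^u)$. Replacing $c^n_t$ by $\mathbb{I}(c^n_t=c)$ in $C^n_s$, and multiplying the mean by $R^+$, returns $g_n(c|\cdot,\cdot)$. We have obtained a single map that sends $\mu_{2m+1}(\theta)$ to $\theta$ and is Lipschitz near every such point. It is therefore Lipschitz on the image of each compact set, which is (M.6).

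For the other two parts we need the derivative of $Q^*$. Fix a policy that is optimal at $\theta$, and let $P_*$ be its transition matrix on state-action pairs. Its $Q$-factors dominate $Q^*$ at all parameters and equal $Q^*$ at $\theta$. If $Q^*$ is differentiable at $\theta$, the two derivatives agree, so
\begin{equation}
\label{eq:dQ}
\partial_vQ^*=(I-\gamma P_*)^{-1}\Big(\partial_v\bar c(i,u)+\gamma\sum_j\partial_vP^u(i,j)\,V^*_j\Big)_{i,u}.
\end{equation}

(b) If all agents see the state, the score is a function of the public data plus one term for each agent's costs. It is additive, so $\bJ=\bI$.

Otherwise, choose $l\ge1$ with $|\X_l|\ge2$, an agent $n\ne l$, states $i\neq i'$ that differ only in coordinate $l$, and a control $u$. Taking $v=\bI^{-1}\nabla\psi$ in (\ref{eq:sigma}) gives
\begin{equation}
\sigma^2\ge\sigma_c^2+v^{\top}(\bI-\bJ)v .
\end{equation}
Suppose that $\sigma^2=\sigma_c^2$ for every entry of $Q^*$. Since $\bI-\bJ\succeq0$, we get $(\bI-\bJ)\bI^{-1}\nabla\psi=0$ for every entry, and hence for every linear combination $\psi$ of entries. By (\ref{eq:dQ}), one such combination has the same gradient at $\theta$ as $\bar c(i,u)+\gamma\sum_jP^u(i,j)V_j^*$ with $V^*$ held fixed. The matrix $\bI$ is block diagonal, with one block for each transition row and each cost law. The resulting $v$ therefore changes $g_n(\cdot|i,u)$ and leaves $g_n(\cdot|i',u)$ unchanged. Choose costs $c,c'$ with
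\begin{equation}
\eta=\partial_v\log g_n(c|i,u)-\partial_v\log g_n(c'|i,u)\ne0 .
\end{equation}

Consider the four records with control $u$, state in $\{i,i'\}$, $n$-th cost in $\{c,c'\}$, and the other costs fixed. Let $\Delta$ give them the weights $+1,-1,-1,+1$. Agent $n$ cannot tell $i$ from $i'$, and the others cannot tell $c$ from $c'$. Thus $\Delta$ annihilates every function of one agent's observation. For even $t$ with $1<t<\ell$, put
\begin{equation}
f_t=\Delta(Z_t)/\mathbb{P}(Z_t\mid Z_{t-1},Z_{t+1}).
\end{equation}
These variables are uniformly bounded. Conditioning on all records except $Z_t$ shows that they are mutually orthogonal, that they are orthogonal to $\A_{[1,\ell]}$, and that $\E[f_tS_{[1,\ell]}]=\eta$. Bessel's inequality gives $\|r_{[1,\ell]}\|_2^2\ge\ell/\kappa$ for large $\ell$. But $\|r_{[1,\ell]}\|_2^2/\ell\to v^{\top}(\bI-\bJ)v=0$, a contradiction.

(c) Fix a state $i$ and an action $a\in\U_1$. More than $M$ joint actions have first coordinate $a$. So there is a nonzero function $f$ on these actions with $\sum_uf(u)P^u(i,j)=0$ for all $j$. Let $v$ move mass $f(u)$ between two fixed cost values in $g_1(\cdot|i,u)$, for each such $u$.

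The law of agent 1's data is determined by the sums $\sum_{u:u^1=a'}g_1(c|x,u)P^u(x,j)$, which do not change. The laws of the other agents' data do not involve $g_1$. Thus $\dot\mu_\ell v=0$ for all $\ell$, and $\bJ v=0$. On the other hand, $\partial_v\bar c\neq0$ and $\partial_vP^u=0$, so $\partial_vQ^*\ne0$ by (\ref{eq:dQ}). Scaling $v$ in (\ref{eq:sigma}) gives $\sigma^2=\infty$ for some entry. There are finitely many entries, so one of them has $\int\sigma^2\varrho=\infty$, and Theorem~\ref{th:limit}(a) applies. \hfill$\blacksquare$

\section{Conclusion}
\label{sec:concl}

Collaborative $Q$-learning does not require any agent to observe the state, nor the agents to pool their observations. For almost every plant, a public control sequence aligns what they learn separately. The statistical cost of doing so is given exactly by the network Fisher information, and no amount of interaction within $o(T)$ bits reduces it. The two observability assumptions of~\cite{KMP} thus play different roles: for generic plants, observing the state affects only the constant, whereas observing the actions can affect the rate.

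The results have limits. The scheme estimates a model and needs persistent probing. The guarantees are asymptotic, with constants that may be large near plants violating (M.4). Executing the optimal state feedback still requires the controller to know the state, although the learned model can also be used to evaluate policies with less information. Theorem~\ref{th:limit} concerns finite alphabets and a fixed exploration policy. Finite-time bounds, and the best constant when exploration is adapted to the data, remain open.

\end{document}
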